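\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hM}{\hat{M}}
\newcommand{\hn}{\hat{n}}
\newcommand{\hg}{\hat{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dr}{\mathscr{D}_R}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\IM}{\operatorname{im}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

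\title{Rolling on Closed Manifolds of Higher Dimension and $2/5$-Pinched Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a complete oriented Riemannian manifold of dimension $n$ which rolls, without spinning or slipping, on a closed oriented Riemannian manifold $\hM$ of dimension $\hn>n\ge2$. Assume that the curvature of $\hM$ is negative and strictly $2/5$-pinched. If the metric of $\hM$ is real analytic, we prove that the system is completely controllable if and only if $\hM$ has no totally geodesic submanifold of dimension $k$ with $n\le k<\hn$. If moreover the curvature is not constant, then the states tangent to none of finitely many closed totally geodesic submanifolds form a single orbit, and these submanifolds do not depend on $M$. For a smooth metric of non-constant curvature with the same pinching, there is an open orbit of full measure. As a consequence, a closed analytic manifold of non-constant, strictly $2/5$-pinched negative curvature has only finitely many maximal totally geodesic submanifolds of dimension at least two, in all codimensions, and they are closed.
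\end{abstract}

\tableofcontents

\section{Introduction}

Let $(M,g)$ and $(\hM,\hg)$ be connected complete oriented Riemannian manifolds of dimensions $n$ and $\hn$. The rolling of $M$ on $\hM$ without spinning or slipping is a driftless control system $\Sigma_R$, whose trajectories are the curves tangent to a distribution $\dr$ on a state space $Q$. For $n=\hn$ we refer to \cite{AS,CK,Grong} and to the survey \cite{CGK}. The model for $n\neq\hn$ is due to Mortada, Kokkonen and Chitour \cite{MKC}. We consider the case $2\le n<\hn$, where a state $q=(x,\hat x;A)$ is an isometric injection $A:T_xM\to T_{\hat x}\hM$.

The basic problem is to decide from the geometry whether $\Sigma_R$ is completely controllable, i.e., whether $Q$ is a single orbit. One obstruction was found in \cite[Section 5.2]{MKC}: if $\hM$ has a complete totally geodesic submanifold of dimension $k$ with $n\le k<\hn$, then a plane $\IM A$ tangent to it remains so forever. This is not the only obstruction in general, since K\"ahler metrics and warped products have first integrals (Remark \ref{r:sharp}). A direct approach through Lie brackets is hard, because these involve all the covariant derivatives of both curvature tensors. Already for $(n,\hn)=(2,3)$, the long computations of \cite{MCKW} give a partial and mostly local description of the orbits.

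Here we prove the converse of the obstruction of \cite{MKC}, in every dimension and codimension, for closed analytic manifolds of pinched negative curvature. Assume that $\hM$ is closed and that its curvature is negative and strictly $2/5$-pinched. Nothing more is assumed on $M$. We obtain the following results.
\begin{enumerate}
\item[(a)] If $\hg$ is real analytic, then $\Sigma_R$ is completely controllable if and only if $\hM$ has no totally geodesic submanifold of dimension $k$ with $n\le k<\hn$. If in addition the curvature is not constant, then the states tangent to none of finitely many closed totally geodesic submanifolds form one orbit (Theorem \ref{t:main}).
\item[(b)] If $\hg$ is smooth and its curvature is not constant, then $\Sigma_R$ has an open orbit of full measure (Theorem \ref{t:smooth}).
\item[(c)] If $\hg$ is real analytic, then every closed subanalytic family of tangent $n$-planes which is invariant under rolling consists of the planes tangent to finitely many closed totally geodesic submanifolds (Theorem \ref{t:sub}).
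\end{enumerate}
The pinching hypothesis is open in the $C^2$ topology. It holds near every closed hyperbolic manifold, and on manifolds of Gromov and Thurston \cite{GT} which carry no hyperbolic metric. Statement (b) is false for complex hyperbolic manifolds, which are $1/4$-pinched. We do not know whether $2/5$ can be lowered to $1/4$, or whether (a) holds for smooth metrics.

In constant curvature, (c) follows from the theorems of Ratner \cite{Ratner} and Shah \cite{Shah}, which apply to all closed invariant sets. In variable curvature, the closest work is that of Filip, Fisher and Lowe \cite{FFL}. They prove, without any pinching, that a closed analytic manifold of non-constant negative curvature has finitely many closed totally geodesic hypersurfaces. We take from them the idea of combining analytic sets with the dynamics of the frame flow. Their invariant set is a union of totally geodesic leaves, whereas ours is not known beforehand to contain any such leaf. Under our pinching, Corollary \ref{c:finite} extends their theorem to all codimensions. Invariant submanifolds of geodesic flows were studied earlier by Zeghib \cite{Zeghib}. We also use the ergodicity of the frame flow, established in \cite{BG,CLMS} and, for all strictly $1/4$-pinched metrics, in the recent preprint \cite{ZZ}. If the pinching is at least $5/8$, then \cite{CLMS} suffices.

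The proof compares the hyperbolic splittings of the different geodesics tangent to one plane. Two inequalities between them are proved in Section \ref{s:pinch}. They force an invariant submanifold of finite volume to lie over a totally geodesic submanifold, which gives (c). To pass from planes of $\hM$ to states, we show that rolling acts transitively on the nonzero covectors of its open orbit in the Stiefel bundle of $\hM$. This step uses Cartan's list of linear Lie algebras of infinite type. A dimension count then deals with all manifolds $M$ at once.

\section{Notations}\label{s:not}

Riemannian manifolds are connected, and \emph{closed} means compact without boundary. Throughout, $m:=\hn$ and $2\le n<m$. We write $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ for the curvature tensor of $\hM$ and $K$ for its sectional curvature. The curvature of $M$ will never appear. After rescaling both metrics, our standing hypothesis reads
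\begin{equation}\tag{P}
\hM\text{ is closed and }-\beta\le K\le-1\text{ for some }\beta<5/2.
\end{equation}
We put $\kappa:=\frac23(\beta-1)$, so that $\kappa<1$.

A totally geodesic submanifold $S$ is a connected immersed submanifold whose second fundamental form vanishes. It need not be complete or orientable. We denote by $\Gr_n(\hM)$ the bundle of tangent $n$-planes, and by $\Gr_n(S)\subset\Gr_n(\hM)$ the set of those tangent to $S$.

Let $e_1,\dots,e_m$ be the canonical basis of $\R^m$. We set
\[
\sigma:=\operatorname{span}(e_1,e_2),\qquad \Pi:=\operatorname{span}(e_1,\dots,e_n),\qquad \fk:=\so(\sigma^\perp),
\]
and we let $\SO(2)$, $\SO(n)$, $\SO(m-n)$ act on $\sigma$, $\Pi$, $\Pi^\perp$ respectively. The element $a\wedge b$ of $\so(m)$ is the map $z\mapsto\ip azb-\ip bza$, and $J:=e_1\wedge e_2$.

Besides the Orbit Theorem \cite[Chapter 5]{AS}, we use the following known results.
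\begin{description}
\item[(F1)] Let $R_0$ be the difference between $R$ and the tensor of constant curvature $-(1+\beta)/2$. Then $|\ip{R_0(a,b)c}d|\le\kappa$ for all unit vectors \cite[Lemma 3.7]{BK}. In particular, if $|v|=1$ and $w,z\perp v$, then $|\ip{R(v,\xi)w}z|\le\kappa|\xi||w||z|$.
\item[(F2)] On a closed oriented manifold of strictly $1/4$-pinched negative curvature, the frame flow on positive orthonormal frames is ergodic for the natural volume \cite{ZZ}. For pinching at least $5/8$ see \cite[Theorem 1.2]{CLMS}; for surfaces this is Hopf's theorem. An ergodic frame flow in negative curvature is mixing \cite[Section 1]{CLMS}.
\item[(F3)] If $m\ge3$ and $\ip{R(a,b)a}c=0$ for all orthonormal triples $a,b,c$, then $K$ is constant (Cartan, Schur).
\item[(F4)] Let $Z$ be a compact subanalytic set of dimension $d$, and $Z^*$ the set of points near which it is an analytic submanifold of dimension $d$. Then $Z^*$ is subanalytic and has finitely many components, and $Z\setminus Z^*$ is compact, subanalytic and of dimension less than $d$. A relatively compact subanalytic set of dimension $k$ has finite $k$-dimensional measure. See \cite{BM}.
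\item[(F5)] A linear Lie algebra is of \emph{finite type} if one of its prolongations vanishes. If the Lie algebra of $G$ is of finite type, then the infinitesimal automorphisms of a $G$-structure on a connected manifold form a finite dimensional Lie algebra \cite[Chapter I]{Kob}.
\item[(F6)] An irreducible subalgebra of $\mathfrak{gl}(\R^N)$, $N\ge3$, of infinite type has the form $\mathfrak s\oplus\mathfrak z$. Here $\mathfrak s$ is the special linear or the symplectic Lie algebra of $\R^N$ or of $\mathbb C^{N/2}$, and $\mathfrak z$ consists of real, respectively complex, scalars (Cartan, Matsushima; see \cite{KN,SS}).
\end{description}

\section{Rolling Motions}

\subsection{The State Space and the Frame Bundle}

Let $\pi:F\to\hM$ and $F(M)\to M$ be the bundles of positive orthonormal frames, and let $V:=F/\SO(m-n)$ be the bundle of orthonormal $n$-frames of $\hM$. The solder form and the Levi-Civita connection form identify every tangent space of $F$ with
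\[
\fe:=\R^m\oplus\so(m).
\]
We regard $R$ as a function on $F$ with values in the tensors of $\R^m$. For $v\in\R^m$, let $X_v$ be the constant vector field $(v,0)$ and $\phi^v_t$ its flow, and write $X_i:=X_{e_i}$. Thus $\phi^v_t$ transports a frame $f$ along the geodesic with initial velocity $fv$. For $|v|=1$, it is conjugate to the frame flow.

For $v\in\Pi$, the flow $\phi_t^v$ descends to $V$, and it is defined in the same way on $F(M)$. Let $\G$ be the group generated by these flows and by the right action of $\SO(n)$. It acts simultaneously on $F$, $V$ and $F(M)$, and it is transitive on $F(M)$. As in \cite{Grong}, the map $(f,\hat f)\mapsto\hat f\circ f^{-1}$ identifies
\[
Q=(F(M)\times V)/\SO(n).
\]
The fields $(X_v,X_v)$, $v\in\Pi$, project onto $\dr$. Hence the orbits of $\dr$ are the images of the $\G$-orbits in $F(M)\times V$.

\begin{definition}
A subset of $\Gr_n(\hM)$ is \emph{invariant under rolling} if its preimage in $V$ is $\G$-invariant. Equivalently, it is stable under parallel transport of each of its planes along the geodesics tangent to that plane.
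\end{definition}

\subsection{The Linearized Motion}

By the structure equations, a vector $(\xi,B)\in\fe$ transported by $d\phi^v_t$ satisfies
\begin{equation}\label{e:lin}
\dot\xi=Bv,\qquad\dot B=R(v,\xi).
\end{equation}
Equivalently, for every vector field $(\xi,B)$ on $F$,
\begin{equation}\label{e:br}
[X_v,(\xi,B)]=\big(X_v\xi-Bv,\;X_vB-R(v,\xi)\big).
\end{equation}
We call $\xi$ the horizontal part of $(\xi,B)$.

Assume (P) and let $|v|=1$. For $\xi\perp v$, let $\xi(t)$ be the stable Jacobi field with $\xi(0)=\xi$, written in the parallel frame. By Rauch's comparison theorem, $|\xi(t)|\le e^{-t}|\xi|$ for $t\ge0$, and $\dot\xi(0)=-U_v\xi$, where $U_v\ge1$ is a symmetric operator on $v^\perp$. Put
\[
B_v(\xi):=-\int_0^\infty R(v,\xi(t))\,dt\in\so(m).
\]
The Jacobi equation and (F1) give
\begin{equation}\label{e:est}
B_v(\xi)v=-U_v\xi,\qquad|\ip{B_v(\xi)w}z|\le\kappa|\xi||w||z|\quad\text{for }w,z\perp v.
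\end{equation}
We obtain the usual splitting $\fe=E^s_v\oplus E^c_v\oplus E^u_v$, where
\[
E^s_v:=\{(\xi,B_v(\xi))\mid\xi\perp v\},\qquad E^c_v:=\R v\oplus\so(v^\perp),\qquad E^u_v:=E^s_{-v}.
\]
It depends continuously on the frame and on $v$, and it is invariant under $d\phi^v_t$. This map is the identity on $E^c_v$. Up to a uniform constant, it contracts $E^s_v$ and expands $E^u_v$ at least by the factor $e^t$. It also preserves the form
\[
\Omega_v\big((\xi,B),(\xi',B')\big):=\ip\xi{B'v}-\ip{\xi'}{Bv},
\]
which vanishes on $E^s_v\times(E^s_v\oplus E^c_v)$.

\begin{definition}
Let $T$ be a subspace of $T_fF=\fe$. We put $s(T,v):=\dim(T\cap E^s_v)$, and we let $r(T,v)$ be the dimension of the projection of $T$ to $E^u_v$. We say that $T$ is \emph{$v$-split} if it is the sum of its intersections with $E^s_v$, $E^c_v$ and $E^u_v$. We say that it is \emph{split} if it is $v$-split for every unit vector $v\in\sigma$.
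\end{definition}

The function $s$ is upper semicontinuous and $r$ is lower semicontinuous. If $T$ is split, the dimensions of the three intersections are upper semicontinuous in $v$ and have constant sum, so they are constant. As $E^u_v=E^s_{-v}$, the stable and unstable dimensions are then equal. We denote their value by $s(T)$.

\begin{lemma}\label{l:limit}
Suppose that $t_j\to+\infty$ and that $d\phi^v_{t_j}T$ converges to a subspace $T_\infty$ at some frame. Then $T_\infty$ is $v$-split and $s(T_\infty,v)=s(T,v)$.
\end{lemma}

\begin{proof}
Write $T\cap(E^s_v\oplus E^c_v)=(T\cap E^s_v)\oplus T'$ and let $T''$ be a complement of this space in $T$. Then $T'$ projects injectively to $E^c_v$, and $T''$ to $E^u_v$. Along a subsequence, the images of $T\cap E^s_v$, $T'$ and $T''$ therefore converge to subspaces of $E^s_v$, $E^c_v$ and $E^u_v$ respectively. These limits are independent, so they span $T_\infty$.
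\end{proof}

\subsection{Two Consequences of the Pinching}\label{s:pinch}

The inequality $\kappa<1$ is used only in the next two lemmas.

\begin{lemma}\label{l:tripod}
Assume (P). If $T$ is split and $v\in\sigma$ is a unit vector, then
\[
\dim(T\cap E^c_v)\ge s(T)+\dim(T\cap\fk).
\]
\end{lemma}

\begin{proof}
Choose unit vectors $v_1,v_2,v_3\in\sigma$ with sum zero, and put $w_i:=Jv_i$. We claim that the sum $E^s_{v_1}+E^s_{v_2}+E^s_{v_3}+\fk$ is direct. This gives $\dim T\ge3s(T)+\dim(T\cap\fk)$, which is the assertion.

Let $\xi_i\perp v_i$ and $B_i:=B_{v_i}(\xi_i)$. Suppose that $\sum\xi_i=0$ and that $\sum B_i$ vanishes on $\sigma$. There is a linear map $L:\sigma\to\R^m$ with $Lv_i=\xi_i$. The quadratic form $\ip{Lv}v$ vanishes on three lines, hence on $\sigma$. Thus $L=cJ+L^\perp$, where $c\in\R$ and $L^\perp$ takes its values in $\sigma^\perp$. Consider the linear form
\[
\ell(B):=\ip{Bv}{L^\perp v}+\ip{BJv}{L^\perp Jv}+c\ip{Bv}{Jv},\qquad B\in\so(m).
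\]
It does not depend on the unit vector $v\in\sigma$, and it vanishes on $\sum B_i$. Computing $\ell(B_i)$ with $v=v_i$ and using \eqref{e:est}, we get
\[
0=\sum_i\big(\ip{B_iv_i}{\xi_i}+\ip{B_iw_i}{L^\perp w_i}\big)\le-\sum_i|\xi_i|^2+\kappa\sum_i|\xi_i||Lw_i|.
\]
Both $\sum|Lw_i|^2$ and $\sum|Lv_i|^2$ are equal to $\frac32\operatorname{tr}(L^TL)$. So the right side is at most $(\kappa-1)\sum|\xi_i|^2$, and all the $\xi_i$ vanish.
\end{proof}

\begin{lemma}\label{l:pair}
Assume (P), and let $v,w$ be an orthonormal basis of $\sigma$. Let $T$ be a $v$-split subspace which contains $(w,0)$ and $(0,J)$ and satisfies $s(T,w)\ge s(T,v)$. Then no nonzero vector of $T\cap E^s_v$ is $\Omega_v$-orthogonal to $T$.
\end{lemma}

\begin{proof}
Put $s:=s(T,v)$. The vectors of $T\cap E^s_w$ whose horizontal part is orthogonal to $\sigma$ form a space of dimension at least $s-1$. From each of them, subtract the multiple of $(0,J)$ which makes $\ip{Bv}w$ vanish, and then add the line spanned by $(w,0)$. This yields a subspace $P\subset T$ of dimension at least $s$. By \eqref{e:est}, applied to the direction $w$, every nonzero $\zeta=(\xi,B)\in P$ satisfies
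\[
\xi\perp v,\qquad|Bv|<|\xi|.
\]
Let $\zeta^s\in T$ and $\zeta^u\in T$ be the components of $\zeta$ in $E^s_v$ and $E^u_v$, and let $a$ and $b$ be their horizontal parts. Then
\[
\xi=a+b,\qquad Bv=-U_va+U_{-v}b,\qquad\Omega_v(\zeta^s,\zeta)=\ip{(U_v+U_{-v})a}b.
\]
Since $U_{\pm v}\ge1$, it follows that
\[
|a|^2+|b|^2-\Omega_v(\zeta^s,\zeta)\le\ip{Bv}{b-a}\le\tfrac12|Bv|^2+\tfrac12|b-a|^2.
\]
Therefore $2\Omega_v(\zeta^s,\zeta)\ge|\xi|^2-|Bv|^2>0$. In particular, the map $\zeta\mapsto\zeta^s$ is injective on $P$, hence onto $T\cap E^s_v$. The lemma follows.
\end{proof}

\section{Rolling Orbits and Invariant Sets}

In this section the manifold $M$ plays no role. We first treat invariant submanifolds and subanalytic sets, and then the open orbit.

\subsection{Invariant Submanifolds of Finite Volume}

\begin{proposition}\label{p:vol}
Assume (P). Let $Z\subset F$ be a connected embedded submanifold of finite volume, invariant under $\SO(2)$ and under the flows $\phi^v_t$, $v\in\sigma$. Then $\pi|_Z$ has constant rank $k\ge2$. Every point of $Z$ has a neighbourhood whose image $S$ under $\pi$ is totally geodesic of dimension $k$, and on which $f\mapsto(fe_1,fe_2)$ is a submersion into the bundle of orthonormal $2$-frames of $S$.
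\end{proposition}

\begin{proof}
For $f\in Z$ and a unit vector $v\in\sigma$, write $s(f,v)$ and $r(f,v)$ for the integers attached to $T_fZ$. Let $s$ be the minimum of $s(f,v)$, and let $W\subset Z\times S^1$ be the nonempty open set where it is attained. Every $T_fZ$ contains $(0,J)$ and $(v,0)$ for all $v\in\sigma$.

\emph{Step 1. If $(f,v)\in W$, then no nonzero $\zeta\in T_fZ\cap E^s_v$ is $\Omega_v$-orthogonal to $T_fZ$.} Suppose that $\zeta$ is such a vector. As $F$ is compact, there are times $t_j\to+\infty$ along which $d\phi^v_tT_fZ$ converges to some $T_\infty$, and $d\phi^v_t\zeta/|d\phi^v_t\zeta|$ converges to some $\zeta_\infty$. Then $\zeta_\infty$ is a unit vector of $T_\infty\cap E^s_v$ which is $\Omega_v$-orthogonal to $T_\infty$. By Lemma \ref{l:limit}, $T_\infty$ is $v$-split and $s(T_\infty,v)=s$. It is a limit of tangent spaces of $Z$, so it contains $(Jv,0)$ and $(0,J)$, and $s(T_\infty,Jv)\ge s$. This contradicts Lemma \ref{l:pair}.

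\emph{Step 2. We have $r=s$ on $W$.} Let $(f,v)\in W$, $T:=T_fZ$ and $T^s:=T\cap E^s_v$. Let $T^u$ be the projection of $T$ to $E^u_v$, and let $N\subset T^u$ be the $\Omega_v$-annihilator of $T^s$. By Step 1, $\Omega_v$ is a perfect pairing between $T^s$ and $T^u/N$. So $\dim N=r(f,v)-s\ge0$.

Denote by $\Jac_t$ the Jacobian of $d\phi^v_t$ on a subspace or on a quotient. We compute it in a continuous metric for which the splitting is orthogonal; this changes it by a bounded factor only. Below, $C$ stands for positive constants independent of $t\ge0$. Take a basis of $T$ adapted to the flag $T^s\subset T\cap(E^s_v\oplus E^c_v)\subset T$. Its exterior product has a component obtained by replacing each basis vector with its projection to $E^s_v$, $E^c_v$ or $E^u_v$, according to its place in the flag. The flow is the identity on $E^c_v$, so this component gives
\[
\Jac_t(T)\ge C\,\Jac_t(T^s)\Jac_t(T^u)=C\,\Jac_t(T^s)\Jac_t(T^u/N)\Jac_t(N).
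\]
Since $\Omega_v$ is bounded and invariant, $\Jac_t(T^s)\Jac_t(T^u/N)\ge C$. Hence
\[
\Jac_t(T)\ge Ce^{(r(f,v)-s)t}.
\]
If $r(f,v)>s$, then this inequality and the condition $(f,v)\in W$ persist for nearby $f$, with $v$ fixed. Thus $\Jac_t(T_fZ)\to\infty$ on a nonempty open subset of $Z$. But the integral of $\Jac_t(T_fZ)$ over $Z$ is the volume of $Z$ for every $t$. This contradicts Fatou's lemma.

\emph{Step 3. Every $T_fZ$ is split.} The set $W':=\{r\le s\}$ is closed and contains $W$. We always have $s(f,-v)\le r(f,v)$. So if $(f,v)\in W'$, then $(f,-v)\in W\subset W'$, and the same argument gives $(f,v)\in W$. Hence $W=W'$ is open and closed, and equals $Z\times S^1$. Consequently $s(f,\pm v)=r(f,\pm v)=s$. This says that $T_fZ$ contains its projections to $E^u_v$ and $E^s_v$.

\emph{Step 4. Conclusion.} Let $\overline T$ be the image of $T=T_fZ$ in $\fe/\fk$, which is the tangent space of the bundle of $2$-frames of $\hM$. Put $c:=\dim(T\cap E^c_v)-\dim(T\cap\fk)$. Then $\dim\overline T=2s+c$, and $c\ge s$ by Lemma \ref{l:tripod}.

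For $i=1,2$, since $X_i\in T$, the vectors $(0,B)\in T$ with $Be_i=0$ span a subspace of dimension $c-1$ of $\overline T$. These two subspaces and the line of $(0,J)$ are independent. Indeed, suppose that $B_1+B_2+tJ$ vanishes on $\sigma$, where $B_ie_i=0$. Then $t=0$ because $\ip{B_ie_1}{e_2}=0$, and it follows that $B_1e_2=B_2e_1=0$. Hence the kernel of $d\pi$ in $\overline T$ has dimension at least $2c-1$.

On the other hand, $d\pi$ is injective on $(T\cap E^s_{e_1})\oplus\R X_1$, so its rank is at least $s+1$. Thus $2s+c\ge(2c-1)+(s+1)$, i.e., $c\le s$. All these inequalities are therefore equalities: $\pi|_Z$ has rank $k:=s+1$, and $\dim\overline T=3k-3$.

By the constant rank theorem, a small open piece of $Z$ submerses onto a $k$-dimensional submanifold $S$. The vectors $fe_1$ and $fe_2$ are tangent to $S$, because $X_1$ and $X_2$ are tangent to $Z$. The bundle of $2$-frames of $S$ has dimension $3k-3$, so the map $f\mapsto(fe_1,fe_2)$ is a submersion into it. At each point of $S$, the vectors $fe_1$ thus fill an open set of unit tangent vectors. Their geodesics stay in $S$ for a short time. So the second fundamental form of $S$ vanishes on them, and hence identically.
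\end{proof}

\subsection{Subanalytic Invariant Sets}

When $\hg$ is analytic, every totally geodesic submanifold extends to a complete one. To see this, lift a tangent space $P$ to the universal cover. Then $\tilde S:=\exp(P)$ is a properly embedded analytic submanifold whose second fundamental form vanishes on an open set, hence everywhere. The \emph{complete extension} is the quotient $S$ of $\tilde S$ by its stabilizer in $\pi_1(\hM)$. Its injectivity radius is at least that of $\hM$. The immersion $S\to\hM$ is injective outside a null set, because distinct translates of $\tilde S$ meet in lower dimension.

\begin{theorem}\label{t:sub}
Assume (P) and that $\hg$ is real analytic. Let $Z\subset\Gr_n(\hM)$ be closed, subanalytic and invariant under rolling. Then
\[
Z=\Gr_n(S_1)\cup\dots\cup\Gr_n(S_l),
\]
where the $S_i$ are closed totally geodesic submanifolds with $n\le\dim S_i\le m$.
\end{theorem}

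\begin{proof}
We argue by induction on $\dim Z$, the empty set being the initial case. As $\G$ acts by analytic diffeomorphisms, the set $Z\setminus Z^*$ of (F4) is invariant under rolling, and the induction hypothesis applies to it. It remains to show that the closure of each component $C$ of $Z^*$ has the form $\Gr_n(S)$ with $S$ closed.

Let $\tilde C$ be a component of the preimage of $C$ in $F$. It maps onto $C$, is $\G$-invariant, and has finite volume by (F4). We apply Proposition \ref{p:vol} to it. The complete extension $S$ of the local images is locally constant on $\tilde C$, hence constant. So $\pi|_{\tilde C}$ factors through a submersion $p:\tilde C\to S$. The fields $X_1,\dots,X_n$ are tangent to $\tilde C$, whence $C\subset\Gr_n(S)$. Moreover, the vectors $fe_1$, $f\in\tilde C$, form an open subset $O$ of the unit tangent bundle of $S$, invariant under the geodesic flow.

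We show that $S$ is compact. The set $p(\tilde C)$ contains the image under $\exp_x$ of an open cone in some $T_xS$. Since $\exp_x^{-1}$ is $1$-Lipschitz on $\tilde S$, this image contains balls of $S$ of arbitrarily large radius. But $p(\tilde C)$ has finite volume, since $\pi(\tilde C)$ is a relatively compact subanalytic set of dimension $\dim S$. If $S$ were not compact, the lower bound on its injectivity radius would force the volume of its balls to tend to infinity with the radius, uniformly in the centre. Hence $S$ is closed.

Replace $S$ by its orientation cover if necessary. It satisfies (P), so almost every frame of $S$ has a dense orbit under the frame flow, by (F2). This property is preserved by the rotations fixing the first vector, which commute with the flow. It therefore holds for all positive frames whose first vector lies in some set of full measure. This set meets $O$, say at $fe_1$. Choose a positive frame of $S$ which starts with $fe_1$ and whose first $n$ vectors span $f\Pi$. Its orbit yields a dense subset of $\Gr_n(S)$ contained in $C$. Hence $\overline C=\Gr_n(S)$.
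\end{proof}

\subsection{The Open Orbit}

In the rest of this section, $\hg$ is only assumed to be smooth.

\begin{lemma}\label{l:rec}
Assume (P). Let $F_0\subset F$ be a nonempty open set invariant under the flows $\phi^v_t$, $v\in\sigma$. Let $F'\to F_0$ be a finite cover, and let $T\subset TF'$ be a continuous subbundle invariant under the lifted flows. Then every fibre of $T$ is split, and the subspace $T\cap E^c_{e_1}$ of $\fe$ is locally constant. It is constant if $F'=F_0$.
\end{lemma}

\begin{proof}
Each flow preserves a finite volume on $F'$, so its recurrent points are dense. At such a point $T$ is $v$-split by Lemma \ref{l:limit}, and this property passes to the closure. Hence $T\cap E^c_{e_1}$ depends continuously on the point. It is constant along $\phi^{e_1}_t$. By ergodicity, the finite set of its values above a point of $F_0$ is almost everywhere the same. The assertion follows by continuity.
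\end{proof}

\begin{proposition}\label{p:open}
Assume (P) and that $K$ is not constant. Then the family of vector fields $X_v$, $v\in\sigma$, has an open orbit $F_*$ of full measure in $F$.
\end{proposition}

\begin{proof}
Let $F_0$ be the union of the orbits of maximal dimension. It is open, and it has full measure by (F2). The tangent spaces of these orbits form a smooth involutive subbundle $T$ over $F_0$. It is invariant under the flows, and under the group $\SO(2)\times\SO(m-2)$, which permutes the fields $X_v$. The set $\mathfrak h$ of all $B$ such that $(0,B)$ lies in every fibre of $T$ is thus a subalgebra of $\so(m)$ normalized by this group. By Lemma \ref{l:rec},
\[
T\cap E^c_{e_1}=\R X_1\oplus\big(\mathfrak h\cap\so(e_1^\perp)\big).
\]

Suppose first that $\mathfrak h\cap\so(e_1^\perp)\subset\fk$. Lemma \ref{l:tripod} gives $s(T)\le1$, so $T$ has dimension at most $3$ modulo $\fk$. It contains $X_1$, $X_2$ and $[X_2,X_1]=(0,R(e_1,e_2))$, which are independent modulo $\fk$ because $K\ne0$. So all horizontal parts of vectors of $T$ lie in $\sigma$. One more bracket with $X_1$ gives $R(e_1,e_2)e_1\in\sigma$ on the dense set $F_0$. By (F3), $K$ is constant, a contradiction.

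Hence $\mathfrak h$ contains some $e_2\wedge z+B$ with $0\neq z\in\sigma^\perp$ and $B\in\fk$. Conjugating by $-1\in\SO(2)$, we get $e_2\wedge z\in\mathfrak h$. The conjugates of this element span $\sigma\wedge\sigma^\perp$, which generates $\so(m)$. Thus $\mathfrak h=\so(m)$, and \eqref{e:br} gives $T=\fe$. So there is an open orbit, and it has full measure by (F2).
\end{proof}

Under these hypotheses, we denote by $Y\subset V$ the $\G$-orbit which contains the image of $F_*$. It is connected, open and of full measure, so it is the only open $\G$-orbit. Since $\mathrm O(n)$ normalizes the action of $\G$ on $V$, the set $Y$ is the preimage of an open subset of full measure
\[
\mathcal U\subset\Gr_n(\hM).
\]

\subsection{Transitivity on Covectors}

\begin{proposition}\label{p:cov}
Assume (P) and that $K$ is not constant. Then $\G$ acts transitively on the nonzero covectors of $Y$.
\end{proposition}

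\begin{proof}
Fix $y\in Y$, and let $G\subset\mathrm{GL}(T_yY)$ be the group of the differentials at $y$ of the elements of $\G$ which fix $y$. By the Orbit Theorem, the $\G$-orbit of a basis of $T_yY$ in the linear frame bundle of $Y$ is a connected principal subbundle $\mathcal P$, whose structure group is the Lie subgroup $G$. Thus $\mathcal P$ is a $G$-structure preserved by $\G$. Let $\fg$ be the Lie algebra of $G$, and let $\overline G$ be the identity component of its real Zariski closure. We use the one-form $\alpha(\xi,B):=\ip\xi{e_1}$, which is well defined on $V$.

\emph{Step 1. The algebra $\fg$ is of infinite type.} Suppose not. By (F5) and the density of $Y$, the fields $X_1$ and $X_2$ generate a finite dimensional Lie algebra $\mathfrak L$ on $V$. By \eqref{e:br}, $X_1(\alpha(\zeta))=\alpha([X_1,\zeta])$ for every vector field $\zeta$. Hence $\alpha(\mathfrak L)$ is a finite dimensional space of smooth functions invariant under the frame flow. As this flow is mixing, these functions are constant. But $\alpha([X_2,[X_1,X_2]])=\ip{R(e_1,e_2)e_2}{e_1}$ is the sectional curvature, a contradiction.

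\emph{Step 2. The group $\overline G$ acts irreducibly.} The subgroup $G':=G\cap\overline G$ is open and of finite index in $G$. So $Y':=\mathcal P/G'$ is a connected finite cover of $Y$ on which $\G$ acts. A nonzero $\overline G$-invariant subspace defines a smooth $\G$-invariant subbundle of $TY'$. Let $T$ be its preimage in the tangent bundle of $F':=Y'\times_VF$, which is a connected finite cover of a dense open subset of $F$. The fibres of $T$ are subspaces of $\fe$ which strictly contain $\so(m-n)$. We must prove that $T=\fe$.

Let $\fd\subset\fe$ be the intersection of all the fibres of $T$. It is invariant under $H:=\SO(n)\times\SO(m-n)$. By Lemma \ref{l:rec}, $T$ is split and $T^c:=T\cap E^c_{e_1}$ is contained in $\fd$. By \eqref{e:br},
\begin{equation}\label{e:d}
(\xi,B)\in\fd,\ v\in\Pi\quad\Longrightarrow\quad(Bv,R(v,\xi))\in T.
\end{equation}
It suffices to show that $(e_1,0)\in\fd$. Indeed, $T$ then contains the fields $X_v$, $v\in\sigma$, and their images under the flows. These span $\fe$ above $F_*$.

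Note that $T^c$ strictly contains $\so(m-n)$. This is clear if $s(T)=0$, and it follows from Lemma \ref{l:tripod} otherwise.

Suppose that $\alpha$ vanishes on $T^c$. Then it vanishes on $T$, because it vanishes on $E^s_{e_1}\oplus E^u_{e_1}$. By $\SO(n)$-invariance, $\xi\perp\Pi$ for all $(\xi,B)\in T$. Differentiating twice along the flows with the help of \eqref{e:lin}, we get
\[
\ip{Bv}{v'}=0,\qquad\ip{R(v'',\xi)v}{v'}=0\qquad\text{for }(\xi,B)\in T\text{ and }v,v',v''\in\Pi.
\]
Now $T^c$ contains some $(0,B)$ with $Bv\neq0$ for some $v\in\Pi$. Then $Bv\in\Pi^\perp$, and $(Bv,0)\in\fd$ by \eqref{e:d}. By $H$-invariance, $(e_m,0)\in\fd$. Hence $\ip{R(e_1,e_m)e_1}{e_2}=0$ on a dense set of frames, and (F3) gives a contradiction.

So $\fd$ contains a vector $(e_1,B)$ with $Be_1=0$. Average it over the group $\SO(n-1)\times\SO(m-n)$, which fixes $e_1$, and remove its component in $\so(m-n)$. Then $B$ becomes a fixed vector of this group in
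\[
\so(n-1)\oplus(\R^{n-1}\otimes\R^{m-n}).
\]
This forces $B=0$, unless $n=3$ or $(n,m)=(2,3)$, where $B$ may be a multiple of $e_2\wedge e_3$. We show in the Appendix that $(e_1,0)\in\fd$ in these two cases as well.

\emph{Step 3. Conclusion.} The Lie algebra of $\overline G$ is irreducible and contains $\fg$, so it is of infinite type. It is therefore one of the algebras $\mathfrak s\oplus\mathfrak z$ of (F6), with $N=\dim Y\ge6$. Since $G$ normalizes $\fg$, so does $\overline G$, and $\fg$ is an ideal of $\mathfrak s\oplus\mathfrak z$. It is not contained in $\mathfrak z$, which lies in a conformal algebra and is thus of finite type. Hence $\fg\supset\mathfrak s$. In each of the four cases, the connected group with Lie algebra $\mathfrak s$ is transitive on the nonzero covectors.
\end{proof}

\section{Controllability Results}

Recall that $M$ is any smooth complete oriented Riemannian manifold of dimension $n$, with $2\le n<m=\dim\hM$.

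\subsection{Smooth Metrics}

\begin{theorem}\label{t:smooth}
Assume (P) and that $K$ is not constant. There is an open subset $\mathcal U$ of full measure in $\Gr_n(\hM)$ such that, for every $M$, the set
\[
\{(x,\hat x;A)\in Q\mid\IM A\in\mathcal U\}
\]
is a single orbit of $\dr$.
\end{theorem}

\begin{proof}
We must show that $\G$ is transitive on $F(M)\times Y$. This manifold is connected, so it suffices to show that every orbit $\mathcal O$ in it is open. Since $\G$ is transitive on $F(M)$, the projection $\mathcal O\to F(M)$ is a submersion.

Let $\mathcal N\subset T^*F(M)\times T^*Y$ be the conormal bundle of $\mathcal O$. It is a second countable manifold of dimension $\dim F(M)+\dim Y$, and it is $\G$-invariant. If $\mathcal O$ is not open, then $\mathcal N$ contains a nonzero covector $(\lambda,\mu)$. We have $\mu\ne0$, because $\mathcal O\to F(M)$ is a submersion. By Proposition \ref{p:cov}, the image of $\mathcal N$ in $T^*Y$ contains all nonzero covectors. Sard's theorem then gives $\dim F(M)\ge\dim Y$. This is absurd, since
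\[
\dim Y-\dim F(M)=(n+1)(m-n)>0.\qedhere
\]
\end{proof}

\subsection{Analytic Metrics}

\begin{theorem}\label{t:main}
Assume (P) and that $\hg$ is real analytic.
\begin{enumerate}
\item[(i)] Suppose that $K$ is not constant. There are closed totally geodesic submanifolds $S_1,\dots,S_l$, with $l\ge0$ and $n\le\dim S_i<m$, such that for every $M$ the states $(x,\hat x;A)$ with $\IM A$ tangent to no $S_i$ form a single orbit. Every totally geodesic submanifold $S$ with $n\le\dim S<m$ is contained in one of the $S_i$.
\item[(ii)] For every $M$, the system $\Sigma_R$ is completely controllable if and only if $\hM$ has no totally geodesic submanifold $S$ with $n\le\dim S<m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $V\setminus Y$ is the union of the $\G$-orbits which are not open. The generating vector fields are analytic. So, by the analytic form of the Orbit Theorem, $V\setminus Y$ is the set where their iterated brackets do not span the tangent space. It is the common zero set of a family of analytic functions on $V$, hence an analytic set \cite[Chapter V]{Nar}. Its image $\Gr_n(\hM)\setminus\mathcal U$ is therefore closed, subanalytic and invariant under rolling. By Theorem \ref{t:sub}, it is a finite union of sets $\Gr_n(S_i)$, and $\dim S_i<m$ because $\mathcal U$ is not empty. The first assertion now follows from Theorem \ref{t:smooth}.

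Let $S$ be totally geodesic with $n\le\dim S<m$. We may assume it complete. Then $\Gr_n(S)$ is a null set invariant under rolling, so it does not meet $\mathcal U$. Fix $x\in S$. Each $n$-plane of $T_xS$ lies in one of the finitely many tangent spaces of the $S_i$ above the same point of $\hM$. One of these spaces must then contain $T_xS$, and $S$ is contained in the corresponding $S_i$.

(ii) If such an $S$ exists, we extend it to a complete one, and $\Sigma_R$ is not controllable by \cite[Section 5.2]{MKC}. If there is none, then $K$ is not constant and $l=0$ in (i).
\end{proof}

The remaining orbits are either of the same kind or come from rolling in equal dimensions.

\begin{corollary}\label{c:all}
Assume (P) and that $\hg$ is real analytic. For every $q=(x,\hat x;A)\in Q$, one of the following holds.
\begin{enumerate}
\item[(i)] The plane $\IM A$ is tangent to a complete totally geodesic submanifold of dimension $n$, and the orbit of $q$ is the image of an orbit for the rolling of $M$ on its universal cover.
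\item[(ii)] There is a closed oriented totally geodesic submanifold $S$, possibly $\hM$, of dimension greater than $n$ and of non-constant curvature, such that the orbit of $q$ is the image of the open orbit in $Q(M,S)$ described by Theorem \ref{t:main}(i).
\end{enumerate}
\end{corollary}

\begin{proof}
A totally geodesic immersion of a complete manifold maps rolling orbits onto rolling orbits. Let $S$ be a closed totally geodesic submanifold of least dimension tangent to $\IM A$, replaced by its orientation cover if necessary. If $\dim S=n$, or if $S$ has constant curvature, we are in case (i). Otherwise Theorem \ref{t:main}(i) applies to $S$. By the minimality of $\dim S$, the state $q$ comes from its open orbit.
\end{proof}

\begin{corollary}\label{c:finite}
Let $\hM$ be a closed real analytic manifold of dimension $m\geq3$, with strictly $2/5$-pinched negative curvature.
\begin{enumerate}
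\item[(i)] If $K$ is not constant, then all totally geodesic submanifolds $S$ with $2\le\dim S<m$ are contained in finitely many closed ones of dimension less than $m$.
\item[(ii)] If $\hM$ has infinitely many closed totally geodesic submanifolds which are maximal among the closed ones of dimension between $2$ and $m-1$, then $\hM$ is, up to scaling, an arithmetic real hyperbolic manifold.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{t:main}(i) with $n=2$ to $\hM$ or to its orientation cover. In (ii), $K$ is constant by (i). Arithmeticity then follows from the theorem of Bader, Fisher, Miller and Stover \cite{BFMS}, which is statement (ii) for hyperbolic manifolds.
\end{proof}

\begin{remark}\label{r:sharp}
Theorem \ref{t:smooth} fails if either part of (P) is dropped.

A closed complex hyperbolic manifold is $1/4$-pinched and has non-constant curvature. For $2\le n\le m-2$, the norm of the restriction of the K\"ahler form to $\IM A$ is a non-constant analytic first integral. So no orbit is open.

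Next, let $h$ be a metric of non-constant curvature close to $-1$ on a closed manifold $N$. The warped product $dr^2+\cosh^2(r)\,h$ on $\R\times N$ is complete, and its curvature is as close to $-1$ as we wish. The field $Z=\cosh(r)\partial_r$ satisfies $\nabla_vZ=\sinh(r)v$. Hence the length of its component orthogonal to $\IM A$ is a first integral, and again no orbit is open.
\end{remark}

\section{Appendix}

We finish Step 2 of the proof of Proposition \ref{p:cov} in the cases $n=3$ and $(n,m)=(2,3)$, keeping its notations. For $a\in\R^3=\operatorname{span}(e_1,e_2,e_3)$, let $[a]\in\so(3)\subset\so(m)$ be the map $z\mapsto a\times z$.

Suppose that $(e_1,0)\notin\fd$. Then $(e_1,c[e_1])\in\fd$ for some $c\neq0$. By $\SO(n)$-invariance, $(v,c[v])\in\fd$ for all $v\in\Pi$. Applying \eqref{e:d} to $(e_2,c[e_2])$ in the direction $e_1$, we get
\begin{equation}\label{e:third}
(-ce_3,R(e_1,e_2))\in T.
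\end{equation}

\emph{The case $n=3$.} Put $\fm:=\Pi\wedge\Pi^\perp$ and $j:=m-3$. Decomposing $T^c$ under the rotations of the plane $(e_2,e_3)$, and using $(e_1,0)\notin\fd$, we find
\[
T^c=\R(e_1,c[e_1])\oplus(T^c\cap\fm)\oplus\so(j).
\]
The group $H$ acts irreducibly on $\fm$, so $\fd\cap\fm$ is $0$ or $\fm$.

In the first case, Lemma \ref{l:tripod} gives $s(T)\le1$, so $T/\so(j)$ has dimension at most $3$. In the second case, $T^c/\so(j)$ has dimension $1+2j$ and $T\cap\fk$ contains $e_3\wedge\Pi^\perp$. Then $s(T)\le1+j$, and $T/\so(j)$ has dimension at most $3+4j$. Moreover, $\fd$ then contains $\Pi^\perp$ by \eqref{e:d}, and $\dim(\Pi^\perp\oplus\fm)=4j$. Comparing dimensions, we obtain in both cases
\[
T\subset\{(v,c[v])\mid v\in\Pi\}\oplus\Pi^\perp\oplus\fm\oplus\so(j).
\]
Thus $\ip{Be_1}{e_2}=c\ip\xi{e_3}$ for all $(\xi,B)\in T$. For the vector \eqref{e:third}, this says that $K=c^2$, which contradicts $K<0$.

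\emph{The case $(n,m)=(2,3)$.} Here $T^c$ is a line, so $s(T)\le1$ and $\dim T\le3$. Write $R(a,b)=[\Gamma(a\times b)]$, where $\Gamma$ is a symmetric tensor on $\hM$. Then $T$ has the basis
\[
(e_1,c[e_1]),\qquad(e_2,c[e_2]),\qquad(-ce_3,[\Gamma e_3]).
\]
By \eqref{e:br}, the bracket of $X_1$ with the third field is
\[
\big(\Gamma_{23}e_3-\Gamma_{33}e_2,\;[(\nabla_{e_1}\Gamma)e_3-c\,\Gamma e_2]\big).
\]
It lies in $T$, and its horizontal part determines its coefficients in the above basis. Comparing the components along $[e_1]$, we get
\[
(\nabla_{e_1}\Gamma)_{13}-c\,\Gamma_{12}=-c^{-1}\Gamma_{23}\Gamma_{13}.
\]
By density, this holds for all frames. Rotate the last two vectors of a frame through an angle $t$. As functions of $t$, the left side and $\Gamma_{13}$ are harmonics of frequency $1$, and $\Gamma_{23}$ is a harmonic of frequency $2$. The right side has a nonzero term of frequency $3$, unless one of its two factors vanishes identically.

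Hence every unit tangent vector $v$ is an eigenvector of $\Gamma$, or else the quadratic form of $\Gamma$ is a multiple of the metric on $v^\perp$. At a point where $\Gamma$ is not scalar, each of these conditions defines a proper algebraic subset of the unit sphere, and two such subsets cannot cover it. So $\Gamma$ is scalar everywhere, and $K$ is constant by Schur's lemma. This contradiction completes the proof.

\end{document}
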